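# A Short Proof of the Dominance Theorem for Anchored k-Core Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kroger, Validi, and Hicks (2024) compared two integer programming formulations of the maximum anchored $k$-core problem. They showed that the linear programming relaxation of their reduced formulation is contained in that of a naïve formulation, and that the containment can be strict. We give a shorter proof. The containment follows from one substitution in one family of constraints, and the origin witnesses strictness. We take all relaxed variables in $[0,1]$. The displayed definition in the original paper omits some of these bounds, and we determine exactly when the containment fails without them. We also show that, for $k,b\ge 1$, the containment is strict for every graph with an edge.

**Keywords:** the maximum anchored $k$-core problem • integer programming • coefficient strengthening

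## 1. Introduction

Suppose that users stay in a social network only as long as at least $k$ of their friends do. One departure can then trigger others, and the users who survive the cascade form the $k$-core of the network. An operator who can persuade $b$ users to stay unconditionally wants to choose them so that as many others as possible remain. This is the maximum anchored $k$-core problem of Bhawalkar et al. (2015).

Kroger et al. (2024) give two integer programming (IP) formulations of the problem. The naïve one has a degree constraint for each vertex. The reduced one fixes variables in advance and rewrites the degree constraints of the undecided vertices. Their Theorem 1 states that the linear programming (LP) relaxation of the reduced model is contained in that of the naïve model, strictly so for some instances.

### Our Contributions

We reprove this theorem from the definitions. The published proof uses a six-step chain of relations for the undecided vertices, a second chain for the core vertices, and a fractional point on a six-vertex graph. Ours uses one substitution and the origin. The original is already elementary, and the estimate behind our substitution appears in it. What we gain is the removal of the surrounding computation and of the constructed example.

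Section 2 reviews related work, and Section 3 sets up the notation. Section 4 contains the proof and explains why the bounds $y_v\le 1$ must be part of the relaxation. Section 5, which the proof does not need, describes when the containment is strict. Section 6 concludes.

## 2. Literature Review

The $k$-core is due to Seidman (1983), and it can be computed in polynomial time (Matula and Beck 1983). Bhawalkar et al. (2015) proved that the anchored problem is polynomially solvable for $k=2$ and NP-hard for $k\ge3$. Zhang et al. (2017) and Laishram et al. (2020) designed heuristics for it. Cerulli et al. (2023) formulated both $k$-core detection and the collapsed $k$-core problem as mathematical programs.

The closest work is Kroger et al. (2024), whose comparison of the two models was announced in a preprint (Kroger et al. 2022). Both formulations and the theorem are theirs, as is the estimate $w_v\ge w_vx_v$ that underlies our proof (their step (4d)). We know of no proof of the theorem by other authors. Passing from the naïve degree constraint to the reduced one is an instance of coefficient strengthening, a standard preprocessing technique (Savelsbergh 1994, Andersen and Pochet 2010). That viewpoint guides our presentation, but our proofs invoke no result from these papers.

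## 3. Preliminaries

An instance consists of a simple graph $G=(V,E)$ on $n$ vertices and nonnegative integers $k$ and $b$. We write $N(v)$ for the set of neighbors of $v$, $e_v$ for the unit vector of $v$, and $\mathbf 1_S$ for the characteristic vector of $S\subseteq V$.

**Definition 1** ($k$-Core; Seidman 1983). The $k$-core $K$ of $G$ is the union of all sets $S\subseteq V$ in which every vertex has at least $k$ neighbors in $S$. The set $K$ has this property itself, and it may be empty.

**Problem:** The maximum anchored $k$-core problem.

**Input:** An instance $(G,k,b)$.

**Output:** Disjoint sets $C,A\subseteq V$, with $|C|$ as large as possible, such that $|A|\le b$ and each vertex of $C$ has at least $k$ neighbors in $C\cup A$.

Let $x_v$ and $y_v$ indicate membership in $C$ and $A$, respectively. The naïve model maximizes $\sum_{v\in V}x_v$ over the binary vectors that satisfy

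$$
\begin{aligned}
\sum_{u\in N(v)}(x_u+y_u)&\ge kx_v &&\forall v\in V, &&\text{(1a)}\\
x_v+y_v&\le 1 &&\forall v\in V, &&\text{(1b)}\\
\sum_{v\in V}y_v&\le b. && &&\text{(1c)}
\end{aligned}
$$

Its LP relaxation is

$$
\mathcal P_{\text{Naïve}}:=\{(x,y)\in[0,1]^{2n}\mid (x,y)\text{ satisfies (1a)–(1c)}\}.
$$

## 4. Reduced IP Formulation

Define

$$
R:=V\setminus K,\qquad R':=\{v\in R\mid \deg(v)\ge k\},\qquad w_v:=|N(v)\cap K|.
$$

Thus $R\setminus R'$ is the set of all vertices of degree less than $k$. The reduced model, Formulation (3) of Kroger et al. (2024), maximizes $|K|+\sum_{v\in R}x_v$ over the binary vectors that satisfy

$$
\begin{aligned}
\sum_{u\in N(v)\cap R}(x_u+y_u)&\ge (k-w_v)x_v &&\forall v\in R', &&\text{(2a)}\\
\sum_{u\in N(v)}(x_u+y_u)&\ge kx_v &&\forall v\in K, &&\text{(2b)}\\
x_v+y_v&\le 1 &&\forall v\in R', &&\text{(2c)}\\
\sum_{v\in R}y_v&\le b, && &&\text{(2d)}\\
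(x_v,y_v)&=(1,0) &&\forall v\in K, &&\text{(2e)}\\
x_v&=0 &&\forall v\in R\setminus R'. &&\text{(2f)}
\end{aligned}
$$

Its LP relaxation is

$$
\mathcal P_{\text{Reduced}}:=\{(x,y)\in[0,1]^{2n}\mid (x,y)\text{ satisfies (2a)–(2f)}\}.
$$

**Theorem 1** (Kroger et al. 2024). *With all variables relaxed to $[0,1]$, every instance satisfies $\mathcal P_{\text{Reduced}}\subseteq\mathcal P_{\text{Naïve}}$. The inclusion is strict whenever $K\ne\emptyset$, for example when $G$ is the complete graph on $k+1$ vertices.*

**Proof of Theorem 1.** Let $(x,y)\in\mathcal P_{\text{Reduced}}$. Under the fixings (2e) and (2f), each naïve constraint other than (1a) for $v\in R'$ either is one of (2b)–(2d) or follows from the bounds $0\le x,y\le1$.

For $v\in R'$, each of the $w_v$ neighbors $u\in K$ has $x_u+y_u=1\ge x_v$. Substituting $x_v$ for these terms and applying (2a) gives

$$
\sum_{u\in N(v)}(x_u+y_u)\;\ge\; w_vx_v+\sum_{u\in N(v)\cap R}(x_u+y_u)\;\ge\; kx_v .
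$$

Finally, the origin lies in $\mathcal P_{\text{Naïve}}$, and it violates (2e) when $K\neq\emptyset$. □

**Remark 1** (The Upper Bounds). Kroger et al. (2024) call their reduced set the LP relaxation of the binary model, but they display it with $\mathbb R^{2n}_+$ in place of $[0,1]^{2n}$. The same replacement is harmless in $\mathcal P_{\text{Naïve}}$, because of (1b). In the reduced model, (2c), (2e), and (2f) imply all upper bounds except $y_v\le 1$ for $v\in R\setminus R'$. There are two cases.

i. If $b\le1$ or $R=R'$, then no bound is lost, by (2d) or vacuously. The displayed set equals $\mathcal P_{\text{Reduced}}$, and Theorem 1 applies to it.

ii. If $b\ge2$ and some vertex $v$ has degree less than $k$, then $(x,y)=(\mathbf 1_K,2e_v)$ satisfies (2a)–(2f) and violates (1b). The displayed set is then not contained in $\mathcal P_{\text{Naïve}}$.

Hence, keeping the bounds is necessary for the theorem, and Theorem 1 covers every instance on which the literal version of the inclusion is true.

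## 5. Strictness of the Inclusion

For positive $k$ and $b$, the two polytopes coincide only in the trivial case.

**Proposition 1.** *Let $k\ge1$ and $b\ge1$. Then $\mathcal P_{\text{Reduced}}\subsetneq\mathcal P_{\text{Naïve}}$ if and only if $G$ has an edge.*

**Proof of Proposition 1.** ($\Rightarrow$) If $G$ has no edge, then $K=R'=\emptyset$. Both polytopes consist of the points $(0,y)$ with $y\in[0,1]^n$ and $\sum_v y_v\le b$.

($\Leftarrow$) By Theorem 1, we may assume that $K=\emptyset$. The nonisolated vertices cannot all have degree at least $k$, since they would then belong to $K$. So there is an edge $uv$ with $\deg(v)<k$. The point $(e_v/k,\,e_u)$ satisfies (1a)–(1c) and violates (2f). □

These witnesses, like the origin, are cut off by the fixings. The example of Kroger et al. (2024) instead exhibits a violation of (2a). To isolate the effect of that constraint, let $\mathcal F$ be the set of points of $\mathcal P_{\text{Naïve}}$ that satisfy (2e) and (2f). Theorem 1 gives $\mathcal P_{\text{Reduced}}\subseteq\mathcal F$.

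**Proposition 2.** *We have $\mathcal P_{\text{Reduced}}\subsetneq\mathcal F$ if and only if some vertex of $R'$ has a neighbor in $K$.*

**Proof of Proposition 2.** ($\Rightarrow$) Every point of $\mathcal F$ satisfies (2b)–(2f). If $w_v=0$ for all $v\in R'$, then (2a) coincides with (1a) on $R'$, so the two sets are equal.

($\Leftarrow$) Take $v\in R'$ with $w_v\ge1$. We have $w_v<k$, since otherwise Definition 1 applied to $K\cup\{v\}$ would put $v$ in $K$. Consider the point $(\mathbf 1_K+e_v/k,\,0)$. It satisfies (1a) on $K$ by Definition 1, at $v$ because $w_v\ge1$, and elsewhere because the right-hand side is zero. It also satisfies (1b), (1c), and the fixings, so it lies in $\mathcal F$. At $v$, however, (2a) reads $0\ge(k-w_v)/k$, which is false. □

For $k\ge2$, the optimal values over these two sets can be arbitrarily far apart.

**Example 1.** Fix $k\ge2$ and $b\ge0$. Start with a clique on $k+1$ vertices and add vertices $v_1,\dots,v_t$ and $\ell_1,\dots,\ell_t$. Join each $v_i$ to $\ell_i$ and to $k-1$ vertices of the clique. Then $K$ is the clique and $R'=\{v_1,\dots,v_t\}$.

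On $\mathcal P_{\text{Reduced}}$, (2a) and (2f) give $x_{v_i}\le y_{\ell_i}$, so the objective is at most $k+1+b$. On the other hand, $\mathcal F$ contains the point with

$$
x=\mathbf 1_K+\frac{k-1}{k}\sum_{i=1}^t e_{v_i},\qquad y=0.
$$

Its objective value is $k+1+t(k-1)/k$, which grows without bound in $t$.

## 6. Conclusion and Future Work

With variables relaxed to $[0,1]$, the reduced model dominates the naïve one because its degree constraints credit each core neighbor of $v$ with $x_v$ instead of $1$. The origin separates the two relaxations whenever the core is nonempty. The rewritten constraints improve on the fixings alone exactly when an edge joins $K$ to $R'$. It would be interesting to know how much of the computational advantage reported by Kroger et al. (2024) comes from each of these two effects.
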